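# On the Error Floor of Constrained Cooperative Multi-Agent Reinforcement Learning: Hardness at Zero Duality Gap and an Approximation Scheme for Fixed Numbers of Agents and Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Zhou and Huang (2024) gave two guarantees for constrained cooperative multi-agent reinforcement learning (MARL) over stationary product policies. One has an error floor set by the duality gap $\Delta$. The other has a floor $\mathcal O(\zeta H^2)$, where $\zeta$ is their advantage gap and $H=1/(1-\gamma)$. We study how far these floors can be lowered when the tabular model is known.

We first prove that a floor remains at $\Delta=0$, even with two agents, two actions each and two constraints. No deterministic algorithm running in time polynomial in the input size and $H$ attains error $\mathcal O(\zeta H^{1-c})$ for any $c>0$ unless P = NP. None attains error $o(\zeta H/\log H)$ under the Exponential Time Hypothesis. We then show that, for fixed numbers of agents and constraints, error $\theta\zeta H$ is attainable in polynomial time for every constant $\theta>0$, uniformly over discount factors. If the number of actions is also fixed, the error can be reduced to $\zeta H\log\log H/\sqrt{\log H}$ in time polynomial in the input size and $H$. The main tool is a discount-free bound on how often a policy must randomize.

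## 1 Introduction

In constrained cooperative MARL, a team maximizes a common reward while keeping several safety scores above given thresholds. Meeting the thresholds may require randomization, and agents that randomize independently cannot implement every joint policy.

Chen, Zhou and Huang (2024), abbreviated CZH below, showed that this restriction can create a positive duality gap $\Delta$. They stated a bound for the primal-dual algorithm with a residual term $2\Delta$. They also designed a primal algorithm with residual error $\mathcal O(\zeta H^2)$. Here the advantage gap $\zeta$ measures how far the team's advantage function is from the sum of the agents' local ones. These upper bounds leave two questions open.

***Q1:*** *Does a zero duality gap allow some efficient algorithm to remove the error floor?*

***Q2:*** *In terms of the advantage gap, how small a floor can an efficient algorithm guarantee?*

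### 1.1 Our Contributions

We answer Q1 negatively, under standard complexity assumptions (Theorem 1). The hard instances have $\Delta=0$, a Slater margin of $H/10$ and advantage gap 2. Under the Exponential Time Hypothesis (ETH), error $\theta\zeta H$ cannot be reached on them in time $2^{o(1/\theta)}$ times a polynomial.

We complement this with an approximation scheme (Theorem 2). For fixed numbers of agents, constraints and actions, it reaches error $\theta\zeta H$ in time $2^{\widetilde{\mathcal O}(1/\theta^2)}$ times a polynomial in the input size. Consider two agents, two actions each and two constraints, and allow time polynomial in the input size and $H$. Under ETH, the best floor then lies between the orders

$$\frac{\zeta H}{\log H}\qquad\text{and}\qquad\frac{\zeta H\log\log H}{\sqrt{\log H}}.\tag{1}$$

This answers Q2 for that class up to a logarithmic factor, which we do not close.

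Finally, we apply the rounding step of the scheme to the duality gap itself (Theorem 3). Under Slater's condition, if an optimal joint policy puts occupation at most $\tau$ on every state, then $\Delta$ obeys a bound proportional to $\sqrt\tau$, up to a logarithm. An example shows that the square root is necessary.

### 1.2 Related Work

**Constrained cooperative MARL:** CZH is the closest work, and we know of no earlier lower bound in terms of the advantage gap. Alatur et al. (2023) found a positive duality gap in constrained Markov potential games. Fan et al. (2026) also identify non-additive advantages as the obstacle to global optimality. They prove stationarity, together with approximate feasibility of a mixture of product policies.

**Complexity of constrained MDPs:** Exact optimization over deterministic stationary policies is NP-hard (Feinberg, 2000; Chatterjee et al., 2006; Delgrange et al., 2020). Theorem 1 needs a robust version, in which randomization is allowed and the constraints may be violated by a constant fraction of $H$. Gan and Mandal (2026) prove inapproximability for stationary policies with a constraint at every state. McMahan (2024) gives approximation schemes for deterministic policies that use memory.

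**Reducing randomization:** A constrained MDP needs at most one randomization per constraint (Feinberg and Shwartz, 1996; Altman, 1999), and an atomless one needs none (Feinberg and Piunovskiy, 2019). In a finite model, these results do not limit how often the randomizing states are visited, which is the quantity we need. Our analysis borrows the use of second-order conditions from $\ell_p$ minimization (Chen et al., 2010). Our search uses color coding (Alon et al., 1995; Naor et al., 1995).

## 2 Constrained Cooperative MARL and Its Two Gaps

We use the model of CZH. There are $M$ agents, a finite state space $\mathcal S$ and a finite joint action space $\mathcal A=\prod_m\mathcal A^{(m)}$. The kernel is $\mathcal P$, the initial distribution is $\rho$, and $\gamma\in(0,1)$. The team reward $r_0$ and the safety scores $r_1,\dots,r_K$ take values in $[0,1]$.

All policies are stationary. A *joint* policy is arbitrary, while a *product* policy satisfies $\pi(a|s)=\prod_m\pi^{(m)}(a^{(m)}|s)$. With $V_k(\pi)=\mathbb E_\pi\sum_t\gamma^tr_k(s_t,a_t)$, the problem is

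$$\max_{\text{product }\pi}V_0(\pi)\quad\text{s.t.}\quad V_k(\pi)\ge\xi_k,\quad k=1,\dots,K.\tag{2}$$

We assume that (2) is feasible and write $\pi^*$ for a solution. A product policy has *error* $\eta$ if its optimality gap and all its constraint violations are at most $\eta$. Algorithms receive the model as rational tables of total bit length $N$.

**The two gaps.** The duality gap $\Delta$ equals the optimum of (2) over joint policies minus $V_0(\pi^*)$ (CZH, Section 3.1). For a product policy $\pi$, let $A_k(\pi;s,a)$ be the advantage function of $r_k$. Let $A_k^{(m)}(\pi;s,a^{(m)})$ be its average over the other agents' actions under $\pi$. The advantage gap is

$$\zeta_k=\sup_{\pi,s,a}|R_k(\pi;s,a)|,\qquad R_k(\pi;s,a):=A_k(\pi;s,a)-\sum_mA_k^{(m)}(\pi;s,a^{(m)}),$$

and $\zeta=\max_{0\le k\le K}\zeta_k$. *Slater's condition* with margins $\delta_k>0$ means that some product policy satisfies $V_k\ge\xi_k+\delta_k$ for all $k\ge1$.

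**Occupation measures.** In any finite MDP, the occupation measures of stationary policies form the polytope $\mathcal V$ of vectors $\nu\ge0$ satisfying

$$\nu(s'):=\sum_a\nu(s',a)=(1-\gamma)\rho(s')+\gamma\sum_{s,a}\nu(s,a)\mathcal P(s'|s,a)\quad\text{for all }s'.\tag{3}$$

They have total mass one, and $V_k(\nu)=H\sum_{s,a}\nu(s,a)r_k(s,a)$ (Altman, 1999). We define the *impurity* of $\nu$ as

$$I(\nu)=\sum_s\Big(\nu(s)-\max_a\nu(s,a)\Big).$$

It is the discounted frequency with which the policy departs from its most likely action.

Our lower bounds all use the following construction.

**Example 1 (Prediction game).** *Start from a single-agent MDP with actions $\{0,1\}$, safety scores and thresholds. Agent 1 controls this MDP. Agent 2 also chooses from $\{0,1\}$, but affects neither the transitions nor the safety scores. The reward is $r_0=\mathbf 1\{a^{(1)}=a^{(2)}\}$.*

**Fact 1.** *In Example 1, $\zeta_0=2$ and $\zeta_k=0$ for $k\ge1$. If agent 1's policy has occupation measure $\nu$ in the single-agent MDP, then $V_0\le H(1-I(\nu))$, with equality for the best policy of agent 2.*

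*Proof.* A term of the $Q$ function that depends on only one agent's action contributes nothing to $R_k$. The only other term is the product in $r_0=1-a^{(1)}-a^{(2)}+2a^{(1)}a^{(2)}$. It contributes $2(a^{(1)}-\pi^{(1)}(1|s))(a^{(2)}-\pi^{(2)}(1|s))$, whose largest absolute value is 2. The last claim follows from $V_0=H\sum_{s,b}\nu(s,b)\pi^{(2)}(b|s)$. $\square$

## 3 Error Floor at Zero Duality Gap

Let $\mathcal C$ be the class of instances with $M=K=2$, two actions per agent, $\Delta=0$, Slater margins $H/10$, $\zeta_0=2$ and $\zeta_1=\zeta_2=0$.

**Theorem 1.** *Consider deterministic algorithms that are required to succeed only on $\mathcal C$.*

*(a) Unless P = NP, no algorithm with running time $\mathrm{poly}(N,H)$ attains error $\mathcal O(\zeta H^{1-c})$ for any constant $c>0$.*

*(b) Under ETH, no algorithm that is given $\theta$ attains error $\theta\zeta H$ in time $2^{o(1/\theta)}\mathrm{poly}(N,H)$.*

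*(c) Under ETH, no algorithm with running time $\mathrm{poly}(N,H)$ attains error $o(\zeta H/\log H)$.*

**Proof logic.** We reduce from finding two disjoint paths in a digraph (Appendix A). The constraints ask agent 1 to spend time at two targets. Disjoint paths let it do so deterministically. Without them it must keep randomizing, and agent 2 keeps mispredicting.

**Comparison with the existing art.** At $\Delta=0$, Theorem 2 of CZH states that the expected optimality gap and the expected violation of a random primal-dual iterate both vanish at a polynomial rate. This appears to conflict with part (a), but that theorem does not hold as stated. Its proof chooses the comparison multiplier $\widetilde\lambda$ as a function of $t$ after summing over $t$. With a fixed $\widetilde\lambda$, the argument controls only the violation of the *averaged* values.

For a counterexample, take one agent, one state, $r_0=\mathbf 1\{a=0\}$, $r_1=\mathbf 1\{a=1\}$ and $\xi_1=H/2$, and use deterministic best responses. Their bound (7) forces a fraction at least $1/2-o(1)$ of the iterates to play action 0. Each of these violates the constraint by $H/2$, contrary to their bound (8). Theorem 1 shows that, with two agents, no other efficient deterministic algorithm restores the guarantee unless P = NP.

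## 4 Approximation Scheme

With a known model, error $\zeta H$ is easy to obtain: compute an optimal joint policy by linear programming and let each agent play its marginal (Lemma 3). To go below this level, we search for near-optimal joint policies that rarely need correlation.

Given a product policy $\sigma$, augment the MDP with an action $\star$ that stands for drawing $a\sim\sigma(\cdot|s)$. Its transitions and scores are the corresponding averages. Let $\mathcal V_\sigma^\tau$ be the polytope of occupation measures of the augmented MDP that satisfy the caps

$$\sum_{a\in\mathcal A}\nu(s,a)\le\tau\quad\text{for all }s.\tag{4}$$

The mass on $\star$ is not capped. For $\tau\in(0,1]$, set

$$\varepsilon(\tau)=10(M+1)(K+2)\sqrt{\tau\ln(K+1+1/\tau)}.$$

Lemma 4 rounds any point of $\mathcal V_\sigma^\tau$ to a product policy, changing each $V_k$ by at most $\varepsilon(\tau)\zeta_kH$. Fewer than $1/\tau$ states have occupation above $\tau$ under $\pi^*$, so $\sigma$ needs to resemble $\pi^*$ only on those states.

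---

**Algorithm 1** Guess and Round

1. **Input:** the model and $\theta\in(0,1]$.
2. Let $t$ be the least positive integer with $\varepsilon(1/t)\le\theta$. Set $\tau=1/t$ and $L=M(K+2)t$.
3. Let $\mathcal N$ be the set of product distributions on $\mathcal A$ in which each factor is proportional to a vector with entries in $\{0,\dots,L\}$, at most $K+2$ of them nonzero.
4. Build a family $\Sigma$ of maps $\mathcal S\to\mathcal N$ that contains an extension of every assignment on at most $t$ states (Appendix B).
5. For each $\sigma\in\Sigma$, maximize $V_0(\nu)$ over $\nu\in\mathcal V_\sigma^\tau$ subject to $V_k(\nu)\ge\xi_k$ for $k\ge1$.
6. **Output:** the best solution found, rounded by Lemma 4.

---

**Theorem 2.** *On every feasible instance, Algorithm 1 outputs a product policy $\pi$ with*

$$V_0(\pi^*)-V_0(\pi)\le\theta\zeta_0H,\qquad\xi_k-V_k(\pi)\le\theta\zeta_kH\quad(k=1,\dots,K).\tag{5}$$

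*The algorithm is deterministic, and its running time is*

$$\exp\Big(\mathcal O_{K,M}\big(\theta^{-2}\log(2/\theta)\log(2|\mathcal A|/\theta)\big)\Big)\,N^{\mathcal O(1)}.$$

For fixed $K$, $M$ and $\theta$, this time is polynomial in $N$, and $\gamma$ enters only through its bit length. If $|\mathcal A|$ is also fixed, taking $\theta=\log\log H/\sqrt{\log H}$ for large $H$ gives the upper bound in (1).

**Comparison with the existing art.** Theorem 2 replaces the floor $\mathcal O(\zeta H^2)$ of CZH by an arbitrarily small multiple of $\zeta H$. It needs neither Slater's condition nor knowledge of $\zeta_k$, and it satisfies every constraint with $\zeta_k=0$ exactly. However, their algorithm is decentralized and learns from samples. Algorithm 1 is a centralized planner whose output can be executed independently by the agents.

The number of constraints must be restricted.

**Fact 2.** *There is a constant $\theta_0>0$ such that, when $K$ is part of the input, achieving (5) with $\theta=\theta_0$ is NP-hard. This holds with two agents, two actions each and $\Delta=0$.*

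**Technical novelty.** A vertex of the occupation polytope cut by $K+1$ value equations randomizes at few states. Moving to such a vertex can, however, concentrate the occupation on exactly those states. We avoid this by minimizing the potential

$$\Psi_p(\nu)=\sum_s\sum_{a<b}\big(\nu(s,a)\nu(s,b)\big)^p$$

for $p$ slightly below one. At a minimizer, the Hessian has few negative directions along the occupation polytope. Testing it on deterministic policies then shows that some vertex has small impurity (Lemma 2). No step of this argument depends on $\gamma$.

## 5 Duality Gap vs. Advantage Gap

The same rounding bounds one gap in terms of the other.

**Theorem 3.** *(a) Suppose Slater's condition holds, and some optimal joint policy has $\nu(s)\le\tau\le1$ for all $s$. Then*

$$\Delta\le\varepsilon(\tau)H\Big(\zeta_0+H\max_{k\ge1}\frac{\zeta_k}{\delta_k}\Big).$$

*(b) Let $\ell\ge2$ be an integer, $\tau=\ell^{-2}$ and $H\ge200\ell^5+1$. There is an instance satisfying the hypotheses of (a), with $M=K=2$, $\zeta_0=2$ and $\zeta_1=\zeta_2=0$, for which $\Delta\ge\sqrt\tau\,\zeta_0H/18$.*

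On these instances, (a) is tight up to a factor $\mathcal O(\sqrt{\log(1/\tau)})$. In particular, the rounding step needs $\tau=\mathcal O(\theta^2)$, so a sharper analysis of that step cannot close the gap in (1).

## 6 Conclusion

Under standard complexity assumptions, strong duality does not remove the error floor for efficient planning over stationary product policies. The advantage gap does control this floor, and for fixed numbers of agents and constraints every constant multiple of $\zeta H$ is attainable. We leave open whether the time needed for error $\theta\zeta H$ is exponential in $1/\theta$, in $1/\theta^2$, or in something between.

## References

- P. Alatur, G. Ramponi, N. He, A. Krause. Provably learning Nash policies in constrained Markov potential games. arXiv:2306.07749, 2023.
- N. Alon, R. Yuster, U. Zwick. Color-coding. *J. ACM*, 1995.
- E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall, 1999.
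- K. Chatterjee, R. Majumdar, T. Henzinger. Markov decision processes with multiple objectives. *STACS*, 2006.
- X. Chen, F. Xu, Y. Ye. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM J. Sci. Comput.*, 2010.
- Z. Chen, Y. Zhou, H. Huang. On the duality gap of constrained cooperative multi-agent reinforcement learning. *ICLR*, 2024.
- F. Delgrange, J.-P. Katoen, T. Quatmann, M. Randour. Simple strategies in multi-objective MDPs. *TACAS*, 2020.
- C. Fan, X. Cao, H. Wei. Distributed natural policy gradient primal-dual methods for constrained multi-agent reinforcement learning. arXiv:2612.10422, 2026.
- U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 1998.
- E. Feinberg. Constrained discounted Markov decision processes and Hamiltonian cycles. *Math. Oper. Res.*, 2000.
- E. Feinberg, A. Piunovskiy. Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria. *SIAM J. Control Optim.*, 2019.
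- E. Feinberg, A. Shwartz. Constrained discounted dynamic programming. *Math. Oper. Res.*, 1996.
- S. Fortune, J. Hopcroft, J. Wyllie. The directed subgraph homeomorphism problem. *Theoret. Comput. Sci.*, 1980.
- J. Gan, D. Mandal. Subprocess-constrained Markov decision processes. arXiv:2611.21471, 2026.
- R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- J. McMahan. Deterministic policies for constrained reinforcement learning in polynomial time. arXiv:2405.14183, 2024.
- M. Naor, L. Schulman, A. Srinivasan. Splitters and near-optimal derandomization. *FOCS*, 1995.

# Appendix

## A Proof of Theorem 1

For $U\subseteq\mathcal S$, let $\mathrm{out}(U)=\sum_{s\in U,a}\nu(s,a)\mathcal P(\mathcal S\setminus U|s,a)$ and $\mathrm{in}(U)=\mathrm{out}(\mathcal S\setminus U)$. Summing (3) over $U$ gives $\gamma(\mathrm{in}(U)-\mathrm{out}(U))=(1-\gamma)(\nu(U)-\rho(U))$. Hence

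$$|\mathrm{in}(U)-\mathrm{out}(U)|\le\kappa:=\frac1{H-1}.\tag{6}$$

**The source problem.** Given a digraph and distinct vertices $u_1,v_1,u_2,v_2$, it is NP-hard to decide whether there are vertex-disjoint paths $u_1\to v_1$ and $u_2\to v_2$ (Fortune et al., 1980). Their reduction turns a 3-CNF formula with $m$ clauses into a digraph with $\mathcal O(m)$ vertices and arcs. Replacing the outgoing arcs of each vertex by a binary tree makes all out-degrees at most two and keeps the size linear.

By sparsification (Impagliazzo et al., 2001), ETH therefore gives a constant $c_0>0$ such that instances with $n$ vertices and out-degree at most two cannot be decided in time $\mathcal O(2^{c_0n})$.

**Construction.** The states are the $n$ vertices, and we call $v_1,v_2$ the targets.

- At a non-target vertex, the two actions follow its outgoing arcs. They coincide if there is one arc, and both stay in place if there is none.
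- At $v_i$, either action moves to $u_i$ with probability $1/L_i$ and otherwise stays. Here $L_1=4n$ and $L_2=40n$.
- The scores are $r_i=\mathbf 1\{s=v_i\}$, the thresholds are $\xi_i=3H/10$, and $\rho$ is uniform on the targets.

Take any integer $H\ge400n+1$ and form the prediction game of Example 1.

**If the paths exist.** Let agent 1 follow them and let agent 2 predict correctly, so that $V_0=H$. Each path closes into a cycle of total occupation $1/2$. Every non-target vertex of cycle $i$ has occupation at most $\nu(v_i)/L_i$. Thus

$$\nu(v_i)\ge\frac{1/2}{1+n/L_i}\ge\frac25,$$

which gives $V_i\ge\xi_i+H/10$. No joint policy has value above $H$, so $\Delta=0$. By Fact 1, the instance lies in $\mathcal C$.

**If the paths do not exist.** Consider any product policy with violations at most $H/10$, and let $\nu$ be agent 1's occupation measure. Then $\nu(v_i)\ge1/5$, so the flows $f_i=\nu(v_i)/L_i$ from $v_i$ to $u_i$ satisfy

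$$f_1\ge\frac1{20n},\qquad\frac1{200n}\le f_2\le\frac1{40n}.$$

At each non-target vertex, select an action of largest occupation. Let $U_i$ consist of $v_i$ and the non-target vertices from which the selected arcs reach $v_i$ as their first target. The sets $U_1$ and $U_2$ are disjoint, and no selected arc enters either from outside. The unselected actions at non-target vertices carry total flow at most $I(\nu)$.

We cannot have both $u_1\in U_1$ and $u_2\in U_2$, since that would give disjoint paths. Two cases remain.

(Case I) If $u_1\notin U_1$, then $\mathrm{out}(U_1)\ge f_1$ and $\mathrm{in}(U_1)\le f_2+I(\nu)$.

(Case II) If $u_1\in U_1$ and $u_2\notin U_2$, then $\mathrm{out}(U_2)\ge f_2$ and $\mathrm{in}(U_2)\le I(\nu)$.

In both cases, (6) gives $I(\nu)\ge\frac1{200n}-\kappa\ge\frac1{400n}$. By Fact 1, $V_0\le H-H/(400n)$.

**Deciding the source problem.** Suppose an algorithm has error below $H/(400n)$ whenever the constructed instance lies in $\mathcal C$. Run it up to its time bound and evaluate its output exactly. The paths exist if and only if the output is a product policy with violations at most $H/10$ and $V_0>H-H/(400n)$.

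For (a), suppose the error is at most $C\zeta H^{1-c}$. Choose $H$ polynomial in $n$ with $H^c>800Cn$. This decides the source problem in polynomial time.

For (b), choose $H=400n+1$ and $\theta=1/(1000n)$. The running time is $2^{o(n)}$.

For (c), choose $H=2^{\lceil c_1n\rceil}$ for a constant $c_1>0$. The error is $o(H/n)$, which suffices for large $n$. For small enough $c_1$, the running time is $\mathcal O(2^{c_0n})$. $\square$

## B Proof of Theorem 2

This proof uses Lemmas 1 and 4 of Appendix E.

**Small supports.** We may assume that each $\pi^{*(m)}(\cdot|s)$ uses at most $K+2$ actions. Indeed, with the other agents fixed, agent $m$ faces a finite MDP. Replace its occupation measure by a vertex of the set of measures with the same $K+1$ values. By Lemma 1, the new policy uses at most $K+2$ actions at each visited state, and we make it deterministic elsewhere. Do this for $m=1,\dots,M$ in turn.

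**A good guess.** Fix $s$ and $m$, and let $n_a=\lfloor L\pi^{*(m)}(a|s)\rfloor$. Then $\sum_an_a>L-(K+2)\ge0$. The distribution $\widehat\pi^{(m)}(\cdot|s)$ proportional to $(n_a)$ satisfies

$$\pi^{*(m)}(a|s)\ge\frac{n_a}L\ge\Big(1-\frac\tau M\Big)\widehat\pi^{(m)}(a|s).$$

Taking products gives $\widehat\pi(\cdot|s)\in\mathcal N$ with $\pi^*(\cdot|s)\ge(1-\tau)\widehat\pi(\cdot|s)$.

Let $\nu^*$ be the occupation measure of $\pi^*$, and let $T=\{s:\nu^*(s)>\tau\}$. Since $|T|<t$, some $\sigma\in\Sigma$ agrees with $\widehat\pi$ on $T$. For $s\in T$, define

$$\nu(s,\star)=(1-\tau)\nu^*(s),\qquad\nu(s,a)=\nu^*(s)\big[\pi^*(a|s)-(1-\tau)\sigma(a|s)\big]\ge0.$$

For $s\notin T$, define $\nu(s,\star)=0$ and $\nu(s,a)=\nu^*(s,a)$.

This $\nu$ has the same state masses, transition flows and values as $\nu^*$, and it satisfies (4). Step 5 therefore finds a point that meets the safety constraints and has objective at least $V_0(\pi^*)$. Lemma 4 then gives (5).

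**Running time.** Let $t'=\min(t,|\mathcal S|)$. Naor et al. (1995) construct, in time $2^{\mathcal O(t')}\mathrm{poly}(|\mathcal S|)$, a family of maps $\mathcal S\to\{1,\dots,t'\}$ such that every set of $t'$ states is mapped injectively by some member. Composing these with all maps $\{1,\dots,t'\}\to\mathcal N$ gives $\Sigma$.

Each member of $\Sigma$ costs one linear program, and the rounding costs $2^{K+1+t}$ times a polynomial. Finally,

$$|\mathcal N|\le\big(|\mathcal A|(L+1)^M\big)^{K+2},\qquad t=\mathcal O_{K,M}\big(\theta^{-2}\log(2/\theta)\big).$$

The stated bound follows. $\square$

## C Proof of Fact 2

Consider 3-CNF formulas with three distinct variables in each clause and exactly five occurrences of each variable. For some $c>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least a fraction $c$ of the clauses (Feige, 1998).

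Make the $n$ variables absorbing states, with $\rho$ uniform, $\gamma=1/2$, and truth values as actions. For clause $k$, let $r_k(s,a)$ indicate that setting $s$ to $a$ satisfies the clause, and let $\xi_k=H/n$. Form the prediction game. A satisfying assignment gives a feasible product policy with $V_0=H$, so $\Delta=0$.

In the other case, take any feasible product policy and assign to each variable agent 1's most likely action. For each falsified clause, feasibility forces its three states to contribute at least $1/n$ to the impurity. There are at least $5cn/3$ such clauses, and each state is counted at most five times. So $I\ge c/3$ and $V_0\le H(1-c/3)$.

By Fact 1, on satisfiable formulas (5) requires exact feasibility and $V_0\ge H(1-2\theta)$. Any $\theta_0<c/6$ therefore distinguishes the two cases. $\square$

## D Proof of Theorem 3

**Part (a).** Let $\sigma$ be the Slater policy, and put $\beta=\varepsilon(\tau)H\max_{k\ge1}\zeta_k/\delta_k$. If $\beta>1$, the claim follows from $\Delta\le H$.

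Otherwise, mix the occupation measure of the optimal joint policy with that of always playing $\star$, using weights $1-\beta$ and $\beta$. The mixture lies in $\mathcal V_\sigma^\tau$. Lemma 4 gives a product policy with

$$V_k\ge\xi_k+\beta\delta_k-\varepsilon(\tau)\zeta_kH\ge\xi_k\quad(k\ge1).$$

Its objective is at least the joint optimum minus $\beta H+\varepsilon(\tau)\zeta_0H$, which proves the claim.

**Part (b).** Take states $(i,j)\in\mathbb Z_\ell^2$ with $\rho$ uniform, and let $h=20\ell^2$. Action 0 moves to $(i,j+1)$. Action 1 moves to $(i+1,j)$ with probability $1/h$ and otherwise stays. Let $r_1=\mathbf 1\{a=0\}$, $r_2=\mathbf 1\{a=1\}$ and $\xi_1=\xi_2=H/3$, and form the prediction game.

If agent 1 plays uniformly, the chain is doubly stochastic. Every state then has occupation $\ell^{-2}$, and both constraints hold with margin $H/6$. If the agents also share their coin flips, then $V_0=H$. So the hypotheses of (a) hold, and the joint optimum is $H$.

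Now let $\nu$ be any feasible occupation measure of agent 1. Write $x_{ij}$ and $y_{ij}$ for the masses of actions 0 and 1. Write $X_i,Y_i$ for their sums over $j$, and $X,Y$ for their totals. Feasibility and $X+Y=1$ give $XY\ge2/9$. Put $\omega=1/(10\ell^2)$.

Applying (6) to row $i$ gives $|Y_i-Y_{i-1}|\le h\kappa$. Hence

$$Y_i\ge Y/\ell-\ell h\kappa\ge Y/\ell-\omega.$$

For $j\ne j'$, apply (6) to the cyclic interval $(i,j+1),\dots,(i,j')$. Its inflow and outflow under action 0 are $x_{ij}$ and $x_{ij'}$, and those under action 1 lie in $[0,1/h]$. Thus $|x_{ij}-x_{ij'}|\le1/h+\kappa\le\omega$, and so $x_{ij}\ge X_i/\ell-\omega$. It follows that

$$\sum_j\min(x_{ij},y_{ij})\ge\min\Big(\min_jx_{ij},\,Y_i\Big)\ge\frac{\min(X_i,Y)}\ell-\omega\ge\frac{X_iY}\ell-\omega.$$

Summing over $i$ gives $I(\nu)\ge\frac2{9\ell}-\frac1{10\ell}>\frac1{9\ell}$. By Fact 1, $\Delta\ge H/(9\ell)=\sqrt\tau\,\zeta_0H/18$. $\square$

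## E Supporting Lemmas

Let $\mathrm{ex}(\nu)=\sum_s(|\mathrm{supp}\,\nu(s,\cdot)|-1)_+$. The first lemma is classical, and we include its short proof.

**Lemma 1.** *Intersect $\mathcal V$ with $d$ linear equations, and optionally set some coordinates to zero. Every vertex of the resulting polytope has $\mathrm{ex}(\nu)\le d$.*

*Proof.* At a vertex, the columns of the equality system indexed by $\mathrm{supp}\,\nu$ are linearly independent. If $\nu(s')=0$, then no supported pair starts at or leads to $s'$, so row $s'$ of (3) vanishes on these columns. Hence $|\mathrm{supp}\,\nu|\le|\{s:\nu(s)>0\}|+d$. $\square$

**Lemma 2.** *In any finite discounted MDP, let $\nu^\circ\in\mathcal V$, let $F$ be a linear map into $\mathbb R^d$, and let $0<p<1$. Define*

$$\mathcal W=\{\nu\in\mathcal V:F\nu=F\nu^\circ,\ \mathrm{supp}\,\nu\subseteq\mathrm{supp}\,\nu^\circ\}.$$

*Then*

$$\min_{\nu\in\mathcal W}I(\nu)\le\sqrt{\frac{2d(d+1)\Psi_p(\nu^\circ)}{1-p}}.$$

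*Proof.* Let $w$ minimize $\Psi_p$ on the compact set $\mathcal W$, and let $J=\mathrm{supp}\,w$. At each visited state, designate one action of largest $w$-mass. Call the other coordinates of $J$ *minor*, and let $\|x\|$ be the Euclidean norm of the minor coordinates of $x$.

*Step 1: the Hessian.* As a function on $\mathbb R^J$, $\Psi_p$ is smooth near $w$. Let $G$ be its Hessian at $w$. For distinct $j=(s,a)$ and $j'=(s,a')$ in $J$,

$$G_{jj}=-p(1-p)\,w_j^{p-2}\sum_{b\ne a}w(s,b)^p,\qquad G_{jj'}=p^2(w_jw_{j'})^{p-1}.$$

Entries between different states vanish. Consequently,

$$\sum_{j,j'\in J}|G_{jj'}|\,w_jw_{j'}=\big(2p(1-p)+2p^2\big)\Psi_p(w)=2p\Psi_p(w).\tag{7}$$

If $j$ is minor, the sum in $G_{jj}$ is at least $w_j^p$. Since $w_j\le1$,

$$-G_{jj}\ge p(1-p)\,w_j^{2p-2}\ge p(1-p).\tag{8}$$

*Step 2: deterministic policies.* Write $w=\sum_uq_ux_u$ as a convex combination of vertices of $\mathcal W$. Then write each $x_u$ as a convex combination of vertices of $\mathcal V$. Keeping only positive weights, we obtain $w=\sum_iy_i$, where $y_i$ is $c_i>0$ times a vertex of $\mathcal V$. The $y_i$ fall into groups with sums $q_ux_u$.

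Each $y_i$ is nonnegative and supported in $J$. By Lemma 1, it uses at most one action per state.

Define the symmetric matrix $B_{ii'}=-y_i^\top Gy_{i'}$. Only diagonal entries of $G$ contribute to $B_{ii}$, and these are nonpositive. So (8) and (7) give

$$B_{ii}\ge p(1-p)\|y_i\|^2,\qquad\sum_{i,i'}|B_{ii'}|\le2p\Psi_p(w).\tag{9}$$

*Step 3: few positive eigenvalues.* Suppose $\alpha$ satisfies the $d+1$ equations $\sum_i\alpha_ic_i=0$ and $\sum_i\alpha_iFy_i=0$. Then $z=\sum_i\alpha_iy_i$ solves the homogeneous version of (3), has $Fz=0$, and is supported in $J$. Thus $w\pm\epsilon z\in\mathcal W$ for small $\epsilon$, and minimality gives

$$\alpha^\top B\alpha=-z^\top Gz\le0.$$

So $B$ is negative semidefinite on a subspace of codimension at most $d+1$. It therefore has at most $d+1$ positive eigenvalues.

*Step 4: a trace bound.* Discard the zero rows and columns of $B$. Let $D$ be diagonal with entries $D_i=\sum_{i'}|B_{ii'}|$. The matrix $D^{-1/2}BD^{-1/2}$ is similar to $D^{-1}B$, whose absolute row sums equal one, so its eigenvalues are at most one. By Sylvester's law of inertia, at most $d+1$ of them are positive. Its trace $\sum_iB_{ii}/D_i$ is therefore at most $d+1$. By Cauchy–Schwarz and (9),

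$$\Big(\sum_i\sqrt{B_{ii}}\Big)^2\le\Big(\sum_i\frac{B_{ii}}{D_i}\Big)\Big(\sum_iD_i\Big)\le2p(d+1)\Psi_p(w).$$

The triangle inequality, (9) and $\Psi_p(w)\le\Psi_p(\nu^\circ)$ now give

$$\sum_uq_u\|x_u\|\le\sum_i\|y_i\|\le\sqrt{\frac{2(d+1)\Psi_p(\nu^\circ)}{1-p}}.\tag{10}$$

*Step 5: choosing a vertex.* Pick $u$ with $\|x_u\|$ at most the right side of (10). At each state visited by $x_u$, set aside one action that it uses, choosing the designated action when possible. The remaining positive coordinates are all minor, and their sum is at least $I(x_u)$. By Lemma 1 there are at most $d$ of them. Hence $I(x_u)\le\sqrt d\,\|x_u\|$. $\square$

**Lemma 3.** *Let $\nu$ be an occupation measure of the MDP augmented by a product policy $\sigma$. Let $\mu$ be the joint policy it induces in the original MDP, and let $\pi$ be the product of the marginals of $\mu$. Then, for $k=0,\dots,K$,*

$$|V_k(\pi)-V_k(\nu)|\le\zeta_kH\min\{1,\ 2(M+1)I(\nu)\}.$$

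*Proof.* The policy $\mu$ has state occupations $\nu(s)$ and values $V_k(\nu)$. The performance difference lemma (Kakade and Langford, 2002) states that

$$V_k(\mu)-V_k(\pi)=H\sum_s\nu(s)\,\mathbb E_{a\sim\mu(\cdot|s)}A_k(\pi;s,a).$$

Fix a visited state $s$. The functions $A_k$ and $A_k^{(m)}$ have mean zero under $\pi$, and $\mu$ has the same marginals as $\pi$. Thus $\mathbb E_\mu A_k=\mathbb E_\mu R_k$ and $\mathbb E_\pi R_k=0$. This gives

$$|\mathbb E_\mu A_k|\le\zeta_k\min\{1,\ \|\mu(\cdot|s)-\pi(\cdot|s)\|_1\}.$$

Let $1-\iota_s$ be the probability of the most likely augmented action at $s$. That action represents a product distribution $\phi$, either a point mass or $\sigma(\cdot|s)$, and $\|\mu(\cdot|s)-\phi\|_1\le2\iota_s$. The same bound holds for each marginal, so $\|\pi(\cdot|s)-\phi\|_1\le2M\iota_s$. The claim follows from the triangle inequality and $\sum_s\nu(s)\iota_s=I(\nu)$. $\square$

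**Lemma 4.** *For every $\nu\in\mathcal V_\sigma^\tau$, there is a product policy $\pi$ with $|V_k(\pi)-V_k(\nu)|\le\varepsilon(\tau)\zeta_kH$ for $k=0,\dots,K$. For rational data, it can be computed in time $2^{K+1+1/\tau}$ times a polynomial in their bit length.*

*Proof.* Put $d=K+1$ and $E=d+1/\tau$. Let $\nu^\circ$ be a vertex of the set of points of $\mathcal V_\sigma^\tau$ with the same $d$ values as $\nu$. At most $1/\tau$ caps in (4) are tight at $\nu^\circ$. Treating these as equations, Lemma 1 gives $\mathrm{ex}(\nu^\circ)\le E$.

Since $\binom n2\le(n-1)^2$, the sum defining $\Psi_p(\nu^\circ)$ has at most $E^2$ nonzero terms. Every pair of distinct actions includes one other than $\star$, so (4) gives $\Psi_1(\nu^\circ)\le\sum_s\nu^\circ(s)\tau=\tau$.

Choose $p=1-1/(3\ln E)$, which lies in $(0,1)$ because $E\ge2$. By Hölder's inequality,

$$\Psi_p(\nu^\circ)\le E^{2(1-p)}\tau^p\le E^{3(1-p)}\tau=e\tau.$$

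Apply Lemma 2 to the augmented MDP with $F=(V_0,\dots,V_K)$. It gives a measure in $\mathcal W$, hence with the same values as $\nu$, whose impurity is at most

$$\sqrt{6e\,d(d+1)\,\tau\ln E}\le5(K+2)\sqrt{\tau\ln E}.$$

Lemma 3 turns this measure into the required product policy.

To minimize $I$ on $\mathcal W$, enumerate the ways to choose one action of $\mathrm{supp}\,\nu^\circ$ at each visited state. There are at most $2^{\mathrm{ex}(\nu^\circ)}\le2^E$ choices. For each, minimize the total mass of the other actions over $\mathcal W$ by linear programming, and keep the best solution. $\square$
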